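# Joint Lossy Compression of a Gaussian Vector under Random Individual Distortion Constraints: Dimension and Rate up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the compression of a unit-variance Gaussian vector with nonsingular covariance $K$ under one distortion constraint per component. Chen et al. bounded the dimension of the optimal reconstruction by the number of active constraints and by an eigenvalue count. They also showed that, for a structured family of covariances and uniformly random constraints, the closed-form Hadamard rate rarely applies. We prove converse results for every covariance. If the constraints have a coordinatewise non-increasing density, their dimension bound is tight in expectation within a factor of 3, and no factor below 2 is possible. For fixed constraints on $N$ components, it can be off by a factor of $N-1$. For independent constraints uniform on $(0,b)$, twice the mean rate lies between $\log\det(I+K/b)$ and $\log\det(I+\mathrm{e}K/b)$, and neither constant, 1 or $\mathrm e$, can be improved uniformly in $K$ and $b$. In the same model the dimension has order $m=\sum_j\min\{\lambda_j(K)/b,1\}$, both in expectation and outside an event of probability exponentially small in $m$.

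## I. Introduction

A sensor array or a learned feature map produces many correlated streams, and they rarely need the same fidelity. The rate-distortion function (RDF) gives the cost of compressing them jointly. For a Gaussian vector with covariance $K$ and mean squared errors $d_1,\dots,d_N$, what is known depends on the criterion.

- **Sum distortion criterion:** Only $\sum_i d_i$ is constrained. Reverse water-filling expresses the rate and the dimension of the optimal reconstruction through the eigenvalues of $K$ [1].
- **Individual distortion criteria:** Each component must satisfy $d_i\le e_i$. The RDF is given by a determinant maximization [2], which has been solved explicitly for $N=2$ [2], [3]. The eigenvalues no longer determine the rate [5, Remark 2].

Let $E=\operatorname{diag}(e_1,\dots,e_N)$. The Hadamard rate $\frac12\log(\det K/\det E)$ is a lower bound on the RDF, and it is exact precisely under the semidefinite condition (SDC) $K\succeq E$. Chen et al. [4, Theorem 2] showed that, with or without the SDC, the dimension $r$ of the optimal reconstruction obeys

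$$r\le\min\{a,\;n_+(K-E)\},\tag{1}$$

where $a$ counts active constraints and $n_+$ counts positive eigenvalues. For their two-type correlation (2TC) covariance and independent constraints uniform on $(0,1)$, they found that the SDC is exponentially unlikely [4, Theorem 4]. Their sequel [5] gives another proof of Eq. (1) and solves the 2TC case with two constraint values. To our knowledge, neither a converse to Eq. (1) nor the typical rate under random constraints is known for general $K$.

In this paper we obtain both, up to absolute constants.

- Theorem 1 shows that $\mathbb E a\le 3\,\mathbb E r$ for every $K$ and every coordinatewise non-increasing constraint density. A factor independent of $N$ and $K$ persists when arbitrary constraints are tightened by small independent exponential amounts on a logarithmic scale.
- For independent constraints uniform on $(0,b)$, Theorem 2 determines the mean rate from the eigenvalues of $K$ within a factor of 1.55. Theorem 3 determines the dimension within constant factors. Both come with exponential tail bounds.
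- Theorems 4–6 give limiting examples. For fixed constraints, Eq. (1) can lose a factor of $N-1$. For uniform constraints, its second term can lose a factor of order $\log N$ on average, and the whole bound can lose a factor arbitrarily close to 2.

The main new ingredient is a differential inequality, Lemma 3, that ties the multiplier of one constraint to that constraint's share of the rank. Several other ideas are borrowed. Counting active constraints by leaving one out is in the spirit of the sampling lemma [6]. Perturbing arbitrary instances is the viewpoint of smoothed analysis [7], and non-increasing densities appear in the average-case analysis of knapsack problems [8]. Our lower bound on the rate adapts the coordinatewise perturbation argument of Hazan and Jaakkola [9]. The rank-one updates in Lemma 4 are familiar from minimum-volume ellipsoid algorithms [10].

*Notation:* Logarithms are natural, $\mathrm e$ is Euler's number, $[x]^+=\max\{x,0\}$, $\log^+x=[\log x]^+$, and $[N]=\{1,\dots,N\}$. The principal submatrix of $A$ on $S$ is $A[S]$, and an empty determinant equals 1. Scalar functions act on symmetric matrices through their eigenvalues. We use the concave $C^1$ function

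$$\varphi(t)=\begin{cases}t,&0\le t\le1,\\1+\log t,&t>1,\end{cases}\qquad \varphi'(t)=\min\{1,1/t\}.$$

It satisfies $1+\log t\le\varphi(t)\le\min\{t,\log(1+\mathrm e t)\}$.

## II. System Model

### A. Setup

The source emits independent copies of $\mathbf x\sim\mathcal N(0,K)$. The matrix $K\succ0$ has unit diagonal and eigenvalues $\lambda_1,\dots,\lambda_N$. The constraint vector is $e\in(0,\infty)^N$, and a constraint with $e_i\ge1$ is vacuous. When $e$ is random, it is drawn once and the code is designed for that draw. Unless stated otherwise, probabilities and expectations refer to $e$.

### B. Definition of RDF

The RDF $R(e)$ is the infimum of the rates, in nats per source vector, at which block codes asymptotically reach mean squared error at most $e_i$ in every component $i$.

**Lemma 1** ([2]). *$R(e)$ is the minimum of $\frac12\log(\det K/\det D)$ over $0\prec D\preceq K$ with $D_{ii}\le e_i$ for all $i$.*

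Let $D^\star$ be the minimizer and $d_i=D^\star_{ii}$. The quantities in Eq. (1) are $r=\operatorname{rank}(K-D^\star)$ and $a=|\{i:d_i=e_i\}|$.

The columns $v_i$ of $K^{1/2}$ are unit vectors with $\sum_iv_iv_i^{\mathsf T}=K$. Substituting $D=K^{1/2}CK^{1/2}$ gives

$$F(e):=2R(e)=\min\{-\log\det C:\ 0\prec C\preceq I,\ v_i^{\mathsf T}Cv_i\le e_i\ \ \forall i\}.\tag{2}$$

For $q\ge0$, put $A(q)=\sum_iq_iv_iv_i^{\mathsf T}$ and $G(q)=\operatorname{tr}\varphi(A(q))$. The next lemma is standard Lagrangian duality. It holds for the program (2) with any unit vectors in any Euclidean space.

**Lemma 2.** *The minimizer $C^\star$ in Eq. (2) is unique and is continuous in $e$ and the vectors. For $A\succeq0$ and $0\prec C\preceq I$,*

$$-\log\det C+\operatorname{tr}(AC)\ge\operatorname{tr}\varphi(A),\tag{3}$$

*with equality exactly at $C=\varphi'(A)$. Moreover,*

$$F(e)=\max_{q\ge0}\{G(q)-q^{\mathsf T}e\},\tag{4}$$

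*and every maximizer satisfies $C^\star=\varphi'(A(q))$, $q_i(e_i-d_i)=0$ and $q_ie_i\le1$.*

*Proof:* The objective is strictly convex with compact sublevel sets. If the data converge, then $(1-\varepsilon)C^\star$ is eventually feasible for every $\varepsilon\in(0,1)$. Hence every limit point of the minimizers is optimal, which proves continuity.

For Eq. (3), apply Hadamard's inequality in an eigenbasis of $A$. The minimum of $\mu c-\log c$ over $0<c\le1$ is $\varphi(\mu)$, attained only at $c=\varphi'(\mu)$. A small multiple of $I$ is strictly feasible, so strong duality gives Eq. (4), the formula for $C^\star$, and complementary slackness. Finally, $(C^\star)^{-1}\succeq A(q)\succeq q_iv_iv_i^{\mathsf T}$ gives $q_id_i\le1$. ∎

Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $A=A(q)$ at a maximizer. Exactly $r$ of them exceed 1, and

$$q^{\mathsf T}e=\operatorname{tr}(AC^\star)=\sum_j\min\{\mu_j,1\}\ge r.\tag{5}$$

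## III. Source Compression with Arbitrary Covariance and Random Constraints

### A. A Converse to the Dimension Bound

We first divide the rank among the components. Let $u_j$ be orthonormal eigenvectors of $A$ for the $\mu_j$, and define

$$\tau_i=q_ie_i,\qquad\pi_i=q_i\sum_{j\le r}\frac{(u_j^{\mathsf T}v_i)^2}{\mu_j}.$$

Then

$$0\le\pi_i\le\tau_i\le1,\qquad \tau_i-\pi_i=q_i\sum_{j>r}(u_j^{\mathsf T}v_i)^2,\qquad\sum_i\pi_i=r.\tag{6}$$

The identity $A(I-C^\star)=(C^\star)^{-1}-I$ is equivalent to $\operatorname{diag}(q)(K-D^\star)=(D^\star)^{-1}K-I$. Its diagonal reads

$$q_i(1-d_i)=\big((D^\star)^{-1}K\big)_{ii}-1.\tag{7}$$

Thus $q_i$ is unique and continuous on $\{e_i<1\}$, where it and $C^\star$ determine $\pi_i$. It vanishes on $\{e_i>1\}$.

Since $C^\star$ maximizes a polynomial over a semialgebraic set, these functions of $e$ are semialgebraic. A semialgebraic function of one variable is $C^1$ outside a finite set, and its level sets are finite unions of points and intervals [11].

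Fix $i$ and all constraints except $e_i=x$. Let $\theta_i\in(0,1]$ be the optimal distortion of component $i$ when its constraint is deleted. For $x\ge\theta_i$, the minimizer of the relaxed problem remains optimal. For $x<\theta_i$ we have $q_i>0$, since otherwise $C^\star$ would also solve the relaxed problem. Therefore

$$d_i=\min\{e_i,\theta_i\},\qquad a=\sum_i\mathbb 1\{e_i\le\theta_i\},\tag{8}$$

and $\theta_i$ does not depend on $e_i$. We now drop the index $i$ and regard $q,\tau,\pi$ as scalar functions of $x$.

**Lemma 3.** *On $(0,\theta)$ we have $\pi>0$. With $\delta=1-\pi/\tau$, all but finitely many $x\in(0,\theta)$ satisfy*

$$x\tau'(x)\le\tau-\frac1{1-\delta^2}.\tag{9}$$

*Proof:* Because $v^{\mathsf T}C^\star v=x<1=\|v\|^2$, the vector $v$ is not orthogonal to all of $u_1,\dots,u_r$. Hence $\pi>0$.

Let $f(x)$ be the value of $F$. By Eq. (4), $f$ is convex and $-q(x)$ is a subgradient. Since $q$ is continuous, $f'=-q$.

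Fix a point where $q$ is differentiable. Decrease this one multiplier by a small $t\ge0$, so that $A$ becomes $A_t=A-tvv^{\mathsf T}$. The top $r$ eigenvalues stay bounded away from 1, and the others stay at most 1. Consequently

$$\operatorname{tr}\varphi(A_t)=\operatorname{tr}A_t-\operatorname{tr}\psi(A_t),$$

where $\psi$ is a smooth function that vanishes near $[0,1]$ and equals $\mu-1-\log\mu$ near $\mu_1,\dots,\mu_r$.

By the Daleckii–Krein formula [12, Sec. V.3], the second derivative of $\operatorname{tr}\psi(A+tH)$ at zero is

$$\sum_{j,l}\frac{\psi'(\mu_j)-\psi'(\mu_l)}{\mu_j-\mu_l}\,(u_j^{\mathsf T}Hu_l)^2,$$

with $\psi''$ used at equal arguments. Writing $c_j=(u_j^{\mathsf T}v)^2$, we get

$$\operatorname{tr}\varphi(A_t)=\operatorname{tr}\varphi(A)-tx-\tfrac12Jt^2+O(t^3),$$

where

$$J=\Big(\sum_{j\le r}\frac{c_j}{\mu_j}\Big)^2+2\sum_{j\le r<l}\frac{c_jc_l}{\mu_j}\cdot\frac{\mu_j-1}{\mu_j-\mu_l}.$$

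The last fraction is at most 1 because $\mu_l\le1$. By Eq. (6),

$$0<q^2J\le\pi^2+2\pi(\tau-\pi)=\tau^2(1-\delta^2).\tag{10}$$

Use the perturbed multiplier in Eq. (4) at $x+h$, with $h>0$ small:

$$f(x+h)\ge f(x)-qh+th-\tfrac12Jt^2+O(t^3).$$

Choosing $t=h/J$ shows that $-q'=f''\ge1/J$. Since $\tau=xq$, we obtain $x\tau'=\tau+x^2q'\le\tau-\tau^2/(q^2J)$. Eq. (10) finishes the proof. ∎

**Theorem 1.** *Let $\beta\ge1$, and let $e$ have a joint density $h(e)\prod_ie_i^{\beta-1}$ on $(0,\infty)^N$, where $h$ is non-increasing in each coordinate. For every $N$ and $K$,*

$$\mathbb Er\le\mathbb Ea\le c_\beta\,\mathbb Er,\qquad c_\beta=\begin{cases}3,&\beta=1,\\12\beta\log(3\beta),&\beta>1.\end{cases}\tag{11}$$

*Proof:* The first inequality follows from Eq. (1). For the second, it suffices to prove that for $0<y<\theta$,

$$c_\beta\int_0^y\pi(x)x^{\beta-1}dx\ge\int_0^yx^{\beta-1}dx.\tag{12}$$

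Indeed, Eq. (12) extends to $y=\theta$ by a limit. A nonnegative non-increasing function is, almost everywhere, a positive mixture of indicators of intervals $(0,y)$. Conditioning on the other constraints therefore gives $c_\beta\mathbb E\pi_i\ge\mathbb P(e_i\le\theta_i)$. Summing over $i$ and using Eqs. (6) and (8) gives Eq. (11).

**Case I: $\beta=1$.** Put $z=\sqrt{1-\tau}$ and $W(x)=x(1-\frac23z)$. The function $W$ is continuous, $W(0+)=0$, and $W(y)\ge y/3$. It is enough to show that $W'\le\pi$ outside a finite set.

On an interval where $\tau\equiv1$, Eq. (9) forces $\delta=0$, so $W'=1=\pi$. Where $\tau<1$, Eq. (9) gives $x\tau'\le-z^2-\delta^2$, and hence

$$W'=1-\frac{2z}3+\frac{x\tau'}{3z}\le1-z-\frac{\delta^2}{3z}.$$

We have $\pi=(1-\delta)(1-z^2)$. Minimizing a quadratic in $\delta$ gives

$$\begin{aligned}\pi-W'&\ge z(1-z)-\delta(1-z^2)+\frac{\delta^2}{3z}\\&\ge z(1-z)\Big[1-\tfrac34(1-z)(1+z)^2\Big].\end{aligned}$$

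This is nonnegative, since $(1-z)(1+z)^2\le32/27$ on $[0,1]$.

**Case II: $\beta>1$.** Put $\varepsilon=1/(9\beta^2-1)$ and $L=\log(1+\tau/\varepsilon)$, so that $0\le L\le2\log(3\beta)$. We have

$$(1-\delta^2)(\tau+\varepsilon)\le(1+\delta)\pi+\varepsilon\le2\pi+\varepsilon.$$

Thus Eq. (9) gives $xL'\le1-1/(2\pi+\varepsilon)$. With $\Lambda=3\beta\log(3\beta)\ge1+\beta L$, it follows that

$$(x^\beta L)'\le x^{\beta-1}\Big(\Lambda-\frac1{2\pi+\varepsilon}\Big).$$

The integral of the right side over $(0,y)$ is therefore nonnegative. Let $\bar\pi$ be the average of $\pi$ on $(0,y)$ with weight $x^{\beta-1}$. Jensen's inequality gives $2\bar\pi+\varepsilon\ge1/\Lambda$. Since $\varepsilon\Lambda\le3\log(3\beta)/(8\beta)<1/2$, we conclude that $\bar\pi\ge1/(4\Lambda)$. ∎

In Theorem 1, the case $\beta=1$ includes the uniform model of [4]. It also includes exponential constraints with arbitrary means and the uniform law on a budget set $\{\sum_ie_i\le B\}$. Under each of these laws, no valid upper bound on $r$ can improve the mean of Eq. (1) by more than a factor of 3, for any source.

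Larger $\beta$ covers $e_i=b_iU_i^{1/\beta}$, with arbitrary nominal constraints $b_i>0$ and independent uniform $U_i\in(0,1)$. Each constraint is then tightened by a fraction $1/(1+\beta)$ on average.

### B. Characterization of the Rate

We need two deterministic bounds. The upper one, like Lemma 2, holds for any unit vectors.

**Lemma 4.** *For every $0\prec C_0\preceq I$,*

$$\max_{S\subseteq[N]}\log\frac{\det K[S]}{\prod_{i\in S}e_i}\le F(e)\le-\log\det C_0+\sum_i\log^+\frac{v_i^{\mathsf T}C_0v_i}{e_i}.\tag{13}$$

*Proof:* The ratio $\det D^\star[S]/\det K[S]$ is the determinant of the compression of $C^\star$ to the span of $\{v_i\}_{i\in S}$. By interlacing and $C^\star\preceq I$, it is at least $\det C^\star$. Hadamard's inequality gives the lower bound.

For the upper bound, start with $C=C_0$ and visit each index once. If $d=v_i^{\mathsf T}Cv_i>e_i$, add $(1/e_i-1/d)v_iv_i^{\mathsf T}$ to $C^{-1}$. This makes the $i$th distortion equal to $e_i$ and multiplies $\det C$ by $e_i/d$. The matrix $C$ only decreases, so $d\le v_i^{\mathsf T}C_0v_i$ and the final matrix is feasible. ∎

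**Theorem 2.** *Let $b>0$ and let the $e_i$ be independent and uniform on $(0,b)$. For every $K$,*

$$\log\det(I+K/b)\le2\,\mathbb ER\le\operatorname{tr}\varphi(K/b)\le\log\det(I+\mathrm eK/b).\tag{14}$$

*The constants $1$ and $\mathrm e$ in the determinants are the best that hold for all $N$, $K$ and $b\le1$. For $0<\gamma<1$ and $s>0$, each of the following two inequalities fails with probability at most $\exp(-\gamma s)$:*

$$\log\det\Big(I+\frac K{(1+\gamma)b}\Big)-s\le2R\le\operatorname{tr}\varphi\Big(\frac K{(1-\gamma)b}\Big)+s.\tag{15}$$

*Proof:* For $U$ uniform on $(0,1)$ and $t>0$,

$$\mathbb E\min\{1,(U/t)^\gamma\}\le\Big(1+\frac t{1+\gamma}\Big)^{-\gamma}.\tag{16}$$

For $t\le1$, the left side is $1-\gamma t/(1+\gamma)$, so this is Bernoulli's inequality. For $t>1$, the left side is $t^{-\gamma}$ times its value at 1. It is thus at most $(t+t/(1+\gamma))^{-\gamma}$, which suffices.

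We claim that for any positive weights $w_S$ and independent uniform $U_i$,

$$\mathbb E\min_{S\subseteq[N]}\Big(\frac{\prod_{i\in S}U_i}{w_S}\Big)^\gamma\le\Big(\sum_S\frac{w_S}{(1+\gamma)^{|S|}}\Big)^{-\gamma}.\tag{17}$$

The case $N=0$ is trivial. For the induction step, split the sets according to whether they contain $N$, and write the sum as $Z_0+Z_1/(1+\gamma)$. Given $U_N$, the induction hypothesis bounds the expected minimum by $\min\{Z_0^{-\gamma},U_N^\gamma Z_1^{-\gamma}\}$. Eq. (16) with $t=Z_1/Z_0$ proves the claim.

Take $U_i=e_i/b$ and $w_S=\det(K[S]/b)$. Since $\sum_S\det M[S]=\det(I+M)$, Eqs. (13) and (17) give

$$\mathbb E\exp(-\gamma F)\le\det\Big(I+\frac K{(1+\gamma)b}\Big)^{-\gamma}.\tag{18}$$

Next let $b'=(1-\gamma)b$ and $C_0=\varphi'(K/b')$. Because $K^{1/2}C_0K^{1/2}\preceq b'I$, the numbers $p_i=v_i^{\mathsf T}C_0v_i$ are at most $b$. Hence

$$\mathbb E\max\{1,p_i/e_i\}^\gamma=1+\gamma p_i/b'\le\exp(\gamma p_i/b').$$

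Also $\sum_ip_i=\operatorname{tr}(KC_0)$. Eq. (13), independence, and the equality case of Eq. (3) yield

$$\mathbb E\exp(\gamma F)\le\exp\big(\gamma\operatorname{tr}\varphi(K/b')\big).\tag{19}$$

Markov's inequality turns Eqs. (18) and (19) into Eq. (15). Jensen's inequality and $\gamma\to0$ give Eq. (14).

It remains to check the constants. For $K=I$ and $b\le1$, we have $\mathbb EF=N\log(\mathrm e/b)$. Letting $b\to0$ shows that $\mathrm e$ cannot be lowered. Now suppose that $\mathbb EF\ge\log\det(I+cK/b)$ always holds. Take $b=1$ and $K=\sigma I+(1-\sigma)\mathbf 1\mathbf 1^{\mathsf T}$ with $0<\sigma<1$. Then

$$(N-1)\log(1+c\sigma)\le\operatorname{tr}\varphi(K)\le(N-1)\sigma+1+\log N.$$

Letting $N\to\infty$ and then $\sigma\to0$ gives $c\le1$. ∎

Theorem 2 fixes the mean rate within a factor of 1.55, because $\varphi(t)\le1.55\log(1+t)$. For $t\le1$ the ratio is at most $1/\log2$. For $t\ge1$ the difference of the two sides is smallest at $t=20/11$, where it is positive. By comparison, the mean Hadamard rate $\frac12\sum_j(1+\log(\lambda_j/b))$ can be negative.

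**Remark 1.** In the 2TC model of [4], the $N-1$ peripheral components have a common correlation $\rho_0\ge0$, and $1-\rho_0$ is an eigenvalue of multiplicity at least $N-2$. Let $b=1$. In Eq. (13), choose the peripheral components with $e_i<1-\rho_0$. Since $\det K[S]\ge(1-\rho_0)^{|S|}$, this gives $\mathbb EF\ge(N-1)(1-\rho_0)$. Together with Eq. (14),

$$\mathbb ER=\tfrac12(1-\rho_0)N+O(\log N).$$

Separate compression has mean rate $N/2$, so joint compression asymptotically saves exactly the fraction $\rho_0$. ◊

### C. Characterization of the Dimension

**Theorem 3.** *Let the $e_i$ be independent and uniform on $(0,b)$, and put $m=\sum_j\min\{\lambda_j/b,1\}$. For every $K$,*

$$\frac m9\le\mathbb Er\le\frac{10m}3,\qquad\mathbb E\,n_+(K-E)\le m\Big(2+\log\frac Nm\Big),\tag{20}$$

*and*

$$\mathbb P(m/60\le r\le12m)\ge1-4\exp(-m/80).\tag{21}$$

*Proof:* Write $t_j=\lambda_j/b$.

**Lower bound on the mean.** By Eq. (8),

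$$\mathbb Ea=\sum_i\frac{\mathbb E\min\{\theta_i,b\}}b\ge\sum_i\frac{\mathbb Ed_i}b=\frac{\mathbb E\operatorname{tr}(KC^\star)}b.$$

Apply Eq. (3) with $A=3K/b$ and $C=C^\star$, and bound $\mathbb EF$ by Eq. (14):

$$3\,\mathbb Ea\ge\sum_j[\varphi(3t_j)-\varphi(t_j)]=\sum_j\int_1^3\min\{ut_j,1\}\frac{du}u\ge m\log 3\ge m.$$

Theorem 1 now gives $\mathbb Er\ge m/9$.

**Upper bounds on the means.** Split $K=K_1+K_2$ spectrally, with $K_1$ carrying the $k$ eigenvalues above $b$. Put $s_i=(K_2)_{ii}$, so that $\sum_is_i=b(m-k)$. For $S\subseteq[N]$, let $M=(E^{-1/2}K_2E^{-1/2})[S]$. The matrix $\min\{M,1\}$ is dominated by both $M$ and $I$. Hence

$$n_+((K-E)[S])\le k+\operatorname{tr}\min\{M,1\}\le k+\sum_{i\in S}\min\{s_i/e_i,1\}.$$

For $c\ge1$, each summand is at most $1/c+[\min\{s_i/e_i,1\}-1/c]^+$. The last term integrates to $s_i\log c$ over $e_i\in(0,\infty)$. Thus, even if $S$ depends on $e$,

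$$\mathbb E\,n_+((K-E)[S])\le k+(m-k)\log c+\mathbb E|S|/c.\tag{22}$$

Taking $S=[N]$ and $c=N/m$ proves the bound on $\mathbb E\,n_+(K-E)$.

Now let $S$ be the active set. Lemma 2 gives $A\preceq\sum_{i\in S}v_iv_i^{\mathsf T}/e_i$, so $r\le n_+((K-E)[S])$. Eq. (22) with $c=10$ and Theorem 1 yield $\mathbb Er\le m\log10+0.3\,\mathbb Er$. Therefore $\mathbb Er\le10m/3$.

**Tail bounds.** We first show that for every $e$,

$$\frac{F(2e)-F(40e)}{2\log20}\le r\le2[F(e/2)-F(e)].\tag{23}$$

For the right inequality, use an optimal $q$ for $e$ in Eq. (4) at $e/2$, and apply Eq. (5).

For the left inequality, let $\tilde q$ be optimal for $Le$, where $L\ge2$. Let $\tilde\mu_1\ge\dots\ge\tilde\mu_N$ be the eigenvalues of $A(\tilde q)$, and put $T=L\tilde q^{\mathsf T}e=\sum_j\min\{\tilde\mu_j,1\}$. The minimizer $C^\star$ for $e$ dominates a projection of rank $N-r$. Hence

$$T/L\ge\operatorname{tr}(A(\tilde q)C^\star)\ge\sum_{j>r}\tilde\mu_j\ge T-r,$$

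so $T\le2r$. The convex function $L\mapsto F(Le)$ has derivative $-T/L$ almost everywhere. Integrating over $[2,40]$ proves Eq. (23).

The entries of $Le$ are uniform on $(0,Lb)$, so Eq. (15) applies to each term of Eq. (23). We use $\gamma=1/2$ and the inequalities

$$\begin{aligned}\varphi(4t)-\log(1+2t/3)&\le\min\{4t,\log(6\mathrm e)\}\le4\min\{t,1\},\\ \log(1+t/3)-\varphi(t/20)&\ge\log\frac{1+t/3}{1+t/7}\ge\min\{t,1\}\log\frac76.\end{aligned}$$

The last step holds because the middle function is increasing and concave and vanishes at zero.

With $s=m$, we get $r\le2(4m+2m)$ except with probability at most $2\exp(-m/2)$. With $s=m/40$, we get

$$r\ge\frac{\log(7/6)-1/20}{2\log20}\,m>\frac m{60}$$

except with probability at most $2\exp(-m/80)$. ∎

Theorems 2 and 3 show that, under uniform constraints, the eigenvectors of $K$ affect the mean rate and the mean dimension only through constant factors. For $b\le1$ we have $m\ge1$. The second term of Eq. (1) therefore satisfies

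$$\mathbb E\,n_+(K-E)\le9(2+\log N)\,\mathbb Er.\tag{24}$$

## IV. Source Compression with Extremal Covariances

### A. Fixed Constraints

**Theorem 4.** *Let $N\ge2$, $0<\rho<1$ and $K=(1-\rho)I+\rho\mathbf 1\mathbf 1^{\mathsf T}$. There is $e\in(0,1]^N$ with $r=1$, $a=N$ and $n_+(K-E)\ge N-1$.*

*Proof:* Put $q_1=1/(2(1-\rho))$ and $q_i=1/(1-\rho)$ for $i\ge2$. Define $e_i=v_i^{\mathsf T}\varphi'(A(q))v_i$. By Eq. (3), the matrix $\varphi'(A(q))$ is optimal for these constraints, so $a=N$.

Let $Q=\operatorname{diag}(q)$ and $M=Q^{1/2}KQ^{1/2}$. The singular value decomposition of $K^{1/2}Q^{1/2}$ shows that $M$ has the eigenvalues of $A(q)$ and that $q_ie_i=(\min\{M,1\})_{ii}$. With $w=(\sqrt{q_i})_i$ and $\xi$ the first coordinate vector,

$$M-I=\rho ww^{\mathsf T}-\tfrac12\xi\xi^{\mathsf T}.$$

This matrix has exactly one positive and one negative eigenvalue, so $r=1$.

The eigenvector of the negative eigenvalue lies in the span of $w$ and $\xi$. It is not a multiple of $\xi$, because $\xi$ is not an eigenvector. Its entries $2,\dots,N$ are therefore nonzero. For $i\ge2$ this gives $q_ie_i<1$, that is, $e_i<1-\rho$. Thus $(K-E)[\{2,\dots,N\}]\succ0$, and interlacing completes the proof. ∎

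Theorem 4 shows that Theorem 1 has no pointwise counterpart, even for the isotropic members of the 2TC family.

### B. Random Constraints

The next example shows that the order of Eq. (24) is optimal.

**Theorem 5.** *Let the $e_i$ be independent and uniform on $(0,1)$. For every sufficiently large square $N$, there is a covariance with only two off-diagonal values for which $\mathbb E\,n_+(K-E)\ge\frac1{14}(\log N)\,\mathbb Er$.*

*Proof:* Let $N=n^2$ and $\sigma=2/(n\log n)$. Let $B$ be block diagonal with $n$ all-ones blocks of size $n$, and set

$$K=(1-\sigma-1/N)\mathbf 1\mathbf 1^{\mathsf T}+\sigma B+I/N.$$

The first term has rank one, so interlacing gives $m\le2+2n/\log n$.

We have $K-E\succeq\sigma B-E$. A block of the latter matrix has a positive eigenvalue when $\sigma\sum_i1/e_i>1$, with the sum taken over that block. The variable $\min\{1/e_i,n\}$ has mean $1+\log n$ and second moment at most $2n$. By Chebyshev's inequality, the condition fails with probability at most $8/\log^2n$. Hence $\mathbb E\,n_+(K-E)\ge(1-o(1))n$. By Eq. (20), the ratio to $\mathbb Er$ is at least $(\frac3{40}-o(1))\log N$. ∎

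Finally, we bound the constants of Theorem 1 from below.

**Theorem 6.** *Let $\beta\ge1$ and let the $e_i$ be independent with density $\beta x^{\beta-1}$ on $(0,1)$. Then*

$$\sup_{N,K}\frac{\mathbb Ea}{\mathbb Er}\ge1+\beta.$$

*For $\beta=1$, moreover,*

$$2\le\sup_{N,K}\frac{\mathbb E\min\{a,n_+(K-E)\}}{\mathbb Er}\le3.\tag{25}$$

*Proof:* We first study the program (2) for $n=k^2$ independent uniform unit vectors $v_i\in\mathbb R^k$, as $k\to\infty$. For now, expectations include the vectors. Define

$$\kappa=\Big(\frac{(1+\beta)k}n\Big)^{1/\beta},\qquad y_i=[\kappa/e_i-1]^+,\qquad B=\sum_iy_iv_iv_i^{\mathsf T}.$$

The number of nonzero $y_i$, divided by $k$, tends to $1+\beta$ in probability. Each nonzero weight has the law of $Y=1/X-1$, where $X$ has density $\beta x^{\beta-1}$.

For such weighted sums of independent spherical vectors, the Marchenko–Pastur theorem [13] states the following. For fixed $\varepsilon>0$, the quantity $k^{-1}\operatorname{tr}(B+\varepsilon I)^{-1}$ converges in probability to the positive root $g=g(\varepsilon)$ of

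$$\varepsilon g+(1+\beta)\,\mathbb E\frac{Yg}{1+Yg}=1.$$

The left side increases strictly in $g$, and $(1+\beta)\mathbb E[Y/(1+Y)]=(1+\beta)\mathbb E(1-X)=1$. Hence $g(\varepsilon)<1$, and $g(\varepsilon)\to1$ as $\varepsilon\to0$.

Let $g_i=v_i^{\mathsf T}(B-y_iv_iv_i^{\mathsf T}+\varepsilon I)^{-1}v_i$. It is at most $1/\varepsilon$ and is independent of $e_i$. Given the other vectors and weights, its mean is the normalized trace of this inverse and its variance is $O(1/(k\varepsilon^2))$. Thus $g_i\to g(\varepsilon)<1$ in probability, and $\mathbb E\log^+g_i\to0$.

For large $k$ we have $\kappa\le\varepsilon$, so $C_0=\kappa(B+\varepsilon I)^{-1}\preceq I$. By the Sherman–Morrison formula and $\kappa/e_i\le1+y_i$,

$$\frac{v_i^{\mathsf T}C_0v_i}{e_i}=\frac{\kappa g_i}{e_i(1+y_ig_i)}\le\max\{1,g_i\}.$$

This ratio is also at most 1 unless $e_i<\kappa/\varepsilon$. So the sum in Eq. (13) has mean at most $n(\kappa/\varepsilon)^\beta\,\mathbb E\log^+g_1=o(k)$, and

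$$\mathbb EF\le\mathbb E\log\det\big((B+\varepsilon I)/\kappa\big)+o(k).\tag{26}$$

Fix $\nu>\varepsilon$. Apply Eq. (3) with $A=(B+\nu I)/\kappa$, and use $\varphi(t)\ge1+\log t$ and the feasibility of $C^\star$:

$$F+\sum_i[1-e_i/\kappa]^++\frac\nu\kappa\operatorname{tr}C^\star\ge k+\log\det\big((B+\nu I)/\kappa\big).$$

The sum has mean exactly $k$. Taking expectations and using Eq. (26),

$$\frac\nu\kappa\,\mathbb E\operatorname{tr}C^\star\ge\mathbb E\log\frac{\det(B+\nu I)}{\det(B+\varepsilon I)}-o(k)\ge(\nu-\varepsilon)g(\nu)k-o(k).$$

Let $k\to\infty$, then $\varepsilon\to0$, then $\nu\to0$. We obtain $\mathbb E\operatorname{tr}C^\star\ge(1-o(1))\kappa k$.

Add one more independent vector and constraint, so that $N=n+1$. Then $\mathbb E\theta_N=\mathbb E\operatorname{tr}C^\star/k$. By symmetry and Jensen's inequality,

$$\sum_{i=1}^N\mathbb E\theta_i^\beta\ge(1-o(1))N\kappa^\beta\ge(1+\beta-o(1))k.\tag{27}$$

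Fix vectors for which Eq. (27) holds with the expectation over $e$ alone. Let $K_0$ be their Gram matrix and $K_\eta=(1-\eta)K_0+\eta I\succ0$.

By Lemma 2, the minimizer is the identity on the orthogonal complement of the vectors. The $\theta_i$ therefore depend on the vectors only through their Gram matrix. They are continuous at $\eta=0$, by Lemma 2 applied to the columns of $K_\eta^{1/2}$. By Eq. (8) and dominated convergence, $\mathbb Ea$ tends to the left side of Eq. (27) as $\eta\to0$. Meanwhile $r\le n_+(K_\eta-E)\le k$ whenever $\eta<\min_ie_i$, so $\limsup_{\eta\to0}\mathbb Er\le k$. This proves the first claim.

Now let $\beta=1$. The upper bound in Eq. (25) follows from Theorem 1. For the lower bound, fix $\varepsilon\in(0,1)$. Choose one source with mean dimension $r_1$ and $\mathbb Ea\ge(2-\varepsilon)r_1$. By Theorem 5, choose another with mean dimension $r_2$ and $\mathbb En_+\ge r_2/\varepsilon$.

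Form the direct sum of $L$ copies of the first source and $\lceil2\varepsilon Lr_1/r_2\rceil$ copies of the second. Eq. (4) separates over the blocks, so $r$, $a$ and $n_+$ are additive. As $L\to\infty$, we have $\mathbb Er=(1+2\varepsilon+o(1))Lr_1$. By the law of large numbers, $\mathbb E\min\{a,n_+\}\ge(2-\varepsilon-o(1))Lr_1$. Letting $\varepsilon\to0$ finishes the proof. ∎

Theorems 5 and 6 separate the two terms of Eq. (1) in the uniform model. The active-constraint count is accurate on average up to a constant, whereas the eigenvalue count can lose a logarithm.

## V. Conclusion

We have measured how far the dimension bound of [4] can be improved. For fixed constraints it can exceed the true dimension by a factor of $N-1$. For constraints with a coordinatewise non-increasing density, it is within a factor of 3 in expectation for every covariance. For independent constraints uniform on a common interval $(0,b)$, the spectrum determines the mean rate within a factor of 1.55 and the mean dimension within constant factors, without any appeal to the SDC. Two gaps remain: the exact constant in Eq. (25), and the factor of order $\log\beta$ between Theorems 1 and 6.
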